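\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{conj}[thm]{Conjecture}
\newtheorem{definition}[thm]{Definition}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\normal{{\sf N}}
\def\sT{{\sf T}}
\def\id{{\rm I}}
\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\bth{\bm{\theta}}
\def\hth{\widehat{\bm{\theta}}}
\def\bbeta{\bm{\beta}}
\def\bS{\bm{\Sigma}}
\def\bO{\bm{\Omega}}
\def\bD{\bm{\Delta}}
\def\bPsi{\bm{\Psi}}
\def\bPi{\bm{\Pi}}
\def\bG{\bm{\Gamma}}
\def\bxi{\bm{\xi}}
\def\bA{\bm{A}}
\def\bF{\bm{F}}
\def\bJ{\bm{J}}
\def\bN{\bm{N}}
\def\bP{\bm{P}}
\def\bX{\bm{X}}
\def\ba{\bm{a}}
\def\bb{\bm{b}}
\def\be{\bm{e}}
\def\bg{\bm{g}}
\def\br{\bm{r}}
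\def\bs{\bm{s}}
\def\bu{\bm{u}}
\def\bv{\bm{v}}
\def\bw{\bm{w}}
\def\bx{\bm{x}}
\def\by{\bm{y}}
\def\bz{\bm{z}}
\def\hw{\widehat{\bm{w}}}
\def\hu{\widehat{\bm{u}}}
\def\hv{\widehat{\bm{v}}}
\def\hb{\widehat{\bm{b}}}
\def\hs{\widehat{\bm{s}}}
\def\hJ{\widehat{\bm{J}}}
\def\htau{\widehat{\tau}}
\def\hal{\widehat{\alpha}}
\def\Fit{\textup{\textsc{Fit}}}
\def\Probe{\textup{\textsc{Probe}}}
\def\Extract{\textup{\textsc{Extract}}}

\title{Testing One Coefficient Is as Hard as Estimating All of Them:\\
A Sharp Reduction for Gaussian Designs with Known Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests for a single coefficient in linear regression, with a Gaussian design of known covariance $\bS$ and Gaussian noise of known variance $\sigma^2$. The usual construction debiases an estimator $\hth$ of the whole coefficient vector. It performs like a $z$-test whose noise variance is the prediction error $\sigma^2+\|\hth-\bth\|_{\bS}^2$.

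We prove a converse: every test owes its local power to such an estimator, and the estimator can be extracted from the test. Our algorithm calls the test polynomially many times as a black box, and needs at most $\sqrt n$ additional samples. The test can then be made to read the tested covariate only through the resulting debiased statistic. This leaves its type I error unchanged, and changes by $o(1)$ its power at distance $O(\sigma/\sqrt n)$ in the least favorable direction. The guarantee holds at each null vector with $\|\bth\|_{\bS}\le\sigma\exp(n^{1/50})$. It needs no sparsity, no prior, and no relation between the sample size $n$ and the dimension.

It follows that, on any set of such vectors, polynomial-time p-values can have the local power curve of a $z$-test with variance $\tau^2=O(\sigma^2)$ if and only if a polynomial-time estimator can reach prediction error $\tau^2$, up to $o(n)$ additional samples. Conditional on the conjectured optimality of approximate message passing for estimation, we bound the minimax power of polynomial-time tests for standard Gaussian designs in the proportional regime. The bound matches the power of the debiased Lasso as the fraction of nonzero coefficients tends to zero. The extraction also applies to logistic and probit regression at fixed signal strength.
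\end{abstract}

\section{Introduction}

Suppose we observe independent samples $(y_j,\bx_j)\in\R\times\R^p$ from the model
\begin{equation}\label{eq:model}
y_j=\<\bth,\bx_j\>+\sigma w_j\,,\qquad \bx_j\sim\normal(0,\bS)\,,\qquad w_j\sim\normal(0,1)\,,
\end{equation}
with $w_j$ independent of $\bx_j$. The covariance $\bS\succ0$ and the noise level $\sigma>0$ are known. The dimension $p\ge2$ may be much larger than the sample size $n$.

Two tasks are of interest. The first is to estimate $\bth$. We measure the quality of an estimate $\hth$ by its mean squared error in predicting a new response,
\begin{equation}\label{eq:tau}
\tau(\hth)^2\equiv\sigma^2+\|\hth-\bth\|_{\bS}^2\,,\qquad \|\bv\|^2_{\bS}\equiv\<\bv,\bS\bv\>\,.
\end{equation}
The second is to test $H_{0,i}:\theta_i=0$ for one index $i$. Here the benchmark is the power of the two-sided level-$\alpha$ $z$-test at a shift of $u$ standard deviations,
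\[
G(\alpha,u)\equiv\Phi\big(\Phi^{-1}(\alpha/2)+u\big)+\Phi\big(\Phi^{-1}(\alpha/2)-u\big)\,.
\]

Javanmard and Montanari \cite{JM14} linked the two tasks in one direction. Take $\bS=\id$ and $n/p\to\delta$, with at most $\eps p$ nonzero coefficients. They showed that debiasing the Lasso gives a test of asymptotic power at least $G(\alpha,\mu\sqrt n/\tau)$ against coefficients of size $\mu$, where $\tau^2$ is the limiting prediction error of the Lasso. With suitable tuning, $\sigma^2/\tau^2\ge1-M(\eps)/\delta$, where $M(\eps)$ is the minimax risk of soft thresholding. They also expected that testing cannot get by with fewer samples than estimation, for which practical methods need order $s_0\log(p/s_0)$ samples at sparsity $s_0$.

There are two obstacles to proving such a converse.
\begin{itemize}
\item It is false for general nuisance terms. Imagine that the other covariates added an unpredictable term $\pm K\sigma$ to each response, with $K$ large. The prediction error would be $(1+K^2)\sigma^2$. Yet a test could remove this term by rounding, and would lose almost no power.
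\item Information-theoretic lower bounds cannot describe the limits of practical tests. In sparse regression, exhaustive search is more accurate than all known efficient estimators over a range of sample sizes \cite{BKMMZ,RXZ}. A test returns one bit while an estimator returns $p$ numbers, so testing might well be the computationally easier task.
\end{itemize}
This leads to the following question.
\begin{itemize}
\item[{\sf Q:}] \emph{Can a polynomial-time test be more powerful than all the tests obtained by debiasing a polynomial-time estimator?}
\end{itemize}
We show that the answer is negative for local alternatives, with no loss in the constants. The proof is an algorithm that runs the given test on perturbed copies of the data and builds an estimate of $\bth$ from its answers. Our contributions are as follows.
\begin{description}
\item[Section \ref{sec:main}: From tests to estimators.] For an arbitrary test, the debiased statistic built on the extracted estimates is enough to reproduce the local power function (Theorem \ref{thm:suff}). The power is therefore bounded in terms of the prediction error of one extracted estimator (Theorem \ref{thm:extract}). Both results are non-asymptotic and dimension-free. They hold separately at each parameter vector, under a mild bound on the signal-to-noise ratio.
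\item[Section \ref{sec:poly}: Polynomial-time tests.] A Gaussian power curve is attainable in polynomial time exactly when the corresponding prediction error is (Theorem \ref{thm:equiv}). For sparse vectors and standard designs, a test with nontrivial minimax power at scale $\sigma/\sqrt n$ yields an estimator whose error is $O(\sigma)$ with constant probability (Corollary \ref{coro:sparse}). This confirms the expectation of \cite{JM14}. Under a well-known conjecture on estimation, their power guarantee is the best possible in polynomial time as $\eps\to0$ (Corollary \ref{coro:amp}).
\item[Section \ref{sec:glm}: Generalized linear models.] The power bound extends to models with a smooth log-concave likelihood and fixed signal strength, and is again sharp.
\end{description}
Section \ref{sec:local} sets up the problem. The proofs are in Section \ref{sec:proofs} and the appendices.

Our results have two main limitations. The reduction relies on the design being Gaussian with known covariance. Also, its running time is a polynomial of large degree and its error decays slowly, so it is a tool for proving theorems rather than for analyzing data. Corollary \ref{coro:amp} is the only statement that depends on an unproved conjecture.

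\subsection{Further related work}

Debiasing was developed in \cite{ZZ,JM14,GBRD}. For Gaussian designs with general known covariance, Gaussian limits were established in \cite{JM18,CMW,BZ}. The last two papers cover regimes in which the error of the Lasso, or of another convex estimator, inflates the variance as in \eqref{eq:tau}.

The tests of Section \ref{sec:debias} are cross-fitted \cite{DML} versions of the distilled conditional randomization test \cite{CFJL,LKJR}. Katsevich and Ramdas \cite{KR} expressed the local power of such tests through the prediction error of the underlying learner. Wang and Janson \cite{WJ} computed it for specific statistics in the proportional regime. The passage from estimators to tests is thus known, and Proposition \ref{pro:debias} is only a convenient version of it. Our contribution is the opposite passage.

Semiparametric efficiency bounds for sparse regression \cite{JG} are attained when the nuisance can be estimated accurately. Structure-agnostic lower bounds \cite{BKW} show that debiasing is rate-optimal when all that is known about the nuisance is a pilot estimate of given accuracy. When $\bS$ is unknown, there are further statistical barriers \cite{CG} and evidence of computational ones \cite{XH}, both at the level of rates. We know of no earlier result that converts an arbitrary test for one coefficient into an estimator of the others.

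The proof borrows two ideas. Recovering a hidden object from a distinguisher, and simulating a distribution well enough to fool a given observer, are familiar in complexity theory \cite{GL,TTV}. Finding the directions on which a function depends from the second moments of its gradient goes back to \cite{Samarov}. It was combined with Gaussian smoothing and black-box queries in \cite{DMN,DKKTZ}. In our setting the black box is informative only on inputs that follow the unknown model, which we cannot simulate. The queries must therefore be anchored at a small number of real samples.

\subsection{Notations}

We write $\bO=\bS^{-1}$, and $\be_i$ for the $i$-th basis vector. The subscript $-i$ removes coordinate $i$. For a set $B$ of sample indices, $\bv_B$ and $\bA_B$ are the corresponding entries of a vector and rows of a matrix. The orthogonal projector on a subspace $U$ is $\bP_U$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line.

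Algorithms may use real arithmetic and independent Gaussian and uniform draws. They receive $\bS,\sigma,i$ as inputs, and polynomial time means polynomial in $n$ and $p$. A test is a measurable, possibly randomized, map from data to $\{0,1\}$, defined on all inputs. We will use that $G$ is nondecreasing in both arguments, concave in $\alpha$, and $(1/2)$-Lipschitz in $u$.

\section{Local formulation}\label{sec:local}

\subsection{Local alternatives}

Call $\bth$ a \emph{null vector} if $\theta_i=0$. To a null vector and $h\in\R$ we attach the alternative
\begin{equation}\label{eq:alt}
\bth^h\equiv\bth+\frac{h\sigma}{\sqrt{n\,\Omega_{ii}}}\,\bO\be_i\,,\qquad\text{so that}\qquad\theta^h_i=h\sigma\sqrt{\Omega_{ii}/n}\,.
\end{equation}
This is the classical least favorable direction. For $\bS=\id$ it changes coordinate $i$ only. We denote the law of the samples under $\bth^h$ by $\P_{\bth,h}$, and drop $h$ when $h=0$. The local power function of a test $T$ and its symmetrization are
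\[
\pi_T(\bth,h)\equiv\P_{\bth,h}(T=1)\,,\qquad \overline\pi_T(\bth,h)\equiv\tfrac12\big\{\pi_T(\bth,h)+\pi_T(\bth,-h)\big\}\,.
\]

It is convenient to change coordinates. Factor $\bS_{-i,-i}=\bm L\bm L^\sT$, put $d=p-1$, and define
\[
z_j=\<\bO\be_i,\bx_j\>/\sqrt{\Omega_{ii}}\,,\qquad \ba_j=\bm L^{-1}\bx_{j,-i}\in\R^d\,,\qquad \bbeta=\bm L^\sT\bth_{-i}/\sigma\,.
\]
Then $(z_j,\ba_j)\sim\normal(0,\id_p)$. After dividing the responses by $\sigma$, the model under $\P_{\bth,h}$ reads
\begin{equation}\label{eq:canon}
\by=\bA\bbeta+\frac{h}{\sqrt n}\,\bz+\bw\,.
\end{equation}
We write a test as $T(\bA,\by,\bz)$. The pair $(\bA,\by)$ carries the same information as the data with the $i$-th covariate deleted. The \emph{conditional level} of $T$ is
\[
\hal\equiv\P\big(T(\bA,\by,\bg)=1\,\big|\,\bA,\by\big)\,,\qquad \bg\sim\normal(0,\id_n)\,.
\]
Its mean $\E_{\bth}\hal=\pi_T(\bth,0)$ is the type I error at $\bth$.

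An estimate $\bb$ of $\bbeta$ corresponds to an estimate $\hth$ with $\widehat\theta_i=0$. We set $\tau(\bb)^2\equiv1+\|\bb-\bbeta\|^2$, so that $\tau(\hth)=\sigma\tau(\bb)$.

\subsection{Tests based on debiasing}\label{sec:debias}

Fix an integer $m$ with $m^2\le n$. Split the $n$ samples into $\lfloor n/m\rfloor$ \emph{blocks} of size $m$ and a remainder of size less than $m$. We also allow a \emph{reserve} of at most $n$ further samples, of which only the pairs $(\ba_j,y_j)$ are used.

\begin{definition}\label{def:debias}
A family of estimates $(\bb_B)$, indexed by the blocks, is \emph{cross-fitted} if each $\bb_B$ is computed from the pairs $(\ba_j,y_j)$ outside $B$, the reserve, and independent randomness. Given such a family, define $\hw\in\R^n$ by
\[
\br_B=\by_B-\bA_B\bb_B\,,\qquad \hw_B=\frac{\br_B}{\max(\|\br_B\|^2/m,\,1)}\,,
\]
and $\hw=0$ on the remainder. The \emph{debiased statistic} is $Z\equiv\<\bz,\hw\>/\|\hw\|$, and the \emph{debiased p-value} is $2\Phi(-|Z|)$.
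\end{definition}

To explain the name, let $\hth$ correspond to $\bb_B$, and let $\bX_B$ be the original design on block $B$. In the original units, $\<\bz_B,\br_B\>$ is a fixed multiple of the $i$-th entry of the debiased estimator
\[
\hth+\frac1m\,\bS^{-1}\bX_B^\sT(\by_B-\bX_B\hth)\,.
\]
Hence $Z$ is a standardized, inverse-variance weighted average of debiased estimates. Its power is governed by
\begin{equation}\label{eq:q}
q\equiv\Big\{\frac{1}{\lfloor n/m\rfloor}\sum_B\frac{1}{\tau(\bb_B)^2}\Big\}^{1/2}\in(0,1]\,.
\end{equation}

\begin{propo}\label{pro:debias}
For every cross-fitted family and every null vector $\bth$, the debiased p-value $P$ is uniform on $[0,1]$ under $\P_{\bth}$. Further, for all $\alpha$ and $h$,
\[
\big|\P_{\bth,h}(P\le\alpha)-\E_{\bth}\,G(\alpha,|h|q)\big|\le C(1+h^2)/\sqrt m\,.
\]
\end{propo}

\section{From tests to estimators}\label{sec:main}

\subsection{Extraction procedure}

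The procedure \Extract\ is described in Table \ref{tbl:extract}. It has one parameter, an integer $m\ge3$ with $m^{20}\le n$. It returns a cross-fitted family $(\bb_B)$ and a single estimate $\hth$. It makes at most $m^{11}n^2p$ calls to $T$ and polynomially many other operations. It reads at most $(m+2)(m^{11}+m^{17})\le m^{20}$ reserve samples, and it never reads $\bz$.

\begin{table}[!t]
\caption{\Extract: building estimates from a test}\label{tbl:extract}
\noindent\rule{\textwidth}{1pt}\\
\textbf{Input:} a test $T$ on $n$ samples, block size $m$, data $(\bA,\by)$, a reserve of $m^{20}$ samples\\
\textbf{Output:} a cross-fitted family $(\bb_B)$ and an estimate $\hth$\\
\noindent\rule{\textwidth}{0.4pt}

\Probe$(\bA,\by)$. Draw $\bg_0,\dots,\bg_n$ independently from $\normal(0,\id_n)$ and compute
\[
\hv=\frac1n\sum_{\ell=1}^nT\Big(\bA,\by,\frac{\bg_0+\bg_\ell}{\sqrt2}\Big)\,\bg_\ell\,.
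\]
For each block $B$, return the $m\times m$ projector $\bPsi_B$ on the span of $\hv_B$.

\medskip
\Fit$(\bb,U)$. On $m^{17}$ unused reserve samples, regress $y_j-\<\bb,\ba_j\>$ on $\bP_U\ba_j$ by least squares. Return the sum of $\bb$ and the fitted vector in $U$, together with $\max\{1,({\rm RSS}/(m^{17}-\dim U))^{1/2}\}$, where RSS is the residual sum of squares.

\noindent\rule{\textwidth}{0.4pt}\\
Run steps 1--4 for each block $B$, each time starting from the beginning of the reserve.
\begin{enumerate}
\item Set $(\bb,\htau)=\Fit(0,\{0\})$.
\item Set $\kappa=1/(m\htau)$. Take $m^{10}$ unused groups of $m$ reserve samples. For each group $(\widetilde\bA,\widetilde\by)$ and each $\ell\le md$, draw an $m\times d$ standard Gaussian matrix $\bN^\ell$ and let
\[
\bA'=\sqrt{1-\kappa^2}\,\widetilde\bA+\kappa\bN^\ell\,,\qquad \by'=\widetilde\by+(\bA'-\widetilde\bA)\bb\,.
\]
Call \Probe\ on the data with block $B$ replaced by $(\bA',\by')$, and let $\bPsi^\ell$ be its output for block $B$. For each group, form the $m^3\times d$ matrix $\hJ$ with rows
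\[
\hJ_{(j,k,t)}=\frac1{md}\sum_{\ell=1}^{md}\Psi^\ell_{jk}\,\bN^\ell_{t}\,,\qquad 1\le j,k,t\le m\,,
\]
where $\bN^\ell_t$ is row $t$ of $\bN^\ell$.
\item Let $U$ be the span of the rows of these $m^{10}$ matrices. Set $(\bb^+,\htau^+)=\Fit(\bb,U)$.
\item If $\htau^+\ge\htau/4$, or if step 2 has been run $m$ times, set $\bb_B=\bb^+$. Otherwise replace $(\bb,\htau)$ by $(\bb^+,\htau^+)$ and go back to step 2.
\item Draw $m$ blocks independently and uniformly, and let $U$ be the span of their estimates $\bb_B$. Run $\Fit(0,U)$ on the last $m^{17}$ reserve samples. Let $\hb$ be its first output, and $\hth$ the corresponding estimate of $\bth$.
\end{enumerate}
\noindent\rule{\textwidth}{1pt}
\end{table}

\subsection{Non-asymptotic analysis}

Build $\hw$ and $Z$ from the extracted family, and let $\bPi$ be the projector on the span of $\hw$. With $\bg\sim\normal(0,\id_n)$ independent of everything else, define
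\begin{equation}\label{eq:sharp}
T^\sharp\equiv T\Big(\bA,\;\by,\;Z\,\frac{\hw}{\|\hw\|}+(\id-\bPi)\bg\Big)\,.
\end{equation}
This test keeps a single number from the tested column, namely $Z$. It replaces the other $n-1$ components of $\bz$ by noise. Our first theorem shows that this costs almost nothing.

\begin{thm}\label{thm:suff}
Let $T$ be any test on $n$ samples, and let $m\ge3$ satisfy $m^{20}\le n$. Then $\pi_{T^\sharp}(\bth,0)=\pi_T(\bth,0)$ for every null vector $\bth$. If moreover $\|\bth\|_{\bS}\le2^m\sigma$, then for every $h\in\R$,
\[
\big|\pi_{T^\sharp}(\bth,h)-\pi_T(\bth,h)\big|\le \frac{Ce^{3h^2}}{\sqrt m}\,.
\]
\end{thm}

The second theorem shows that $T$ is no more powerful than a $z$-test whose noise variance is the prediction error of the extracted estimator.

\begin{thm}\label{thm:extract}
Let $T$ and $m$ be as above, and let $\hth$ be the output of \Extract. For every null vector with $\|\bth\|_{\bS}\le2^m\sigma$ and every $h\in\R$,
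\[
\overline\pi_T(\bth,h)\le\E_{\bth}\,G\Big(\hal,\frac{|h|\,\sigma}{\tau(\hth)}\Big)+\frac{Ce^{3h^2}}{\sqrt m}\,.
\]
\end{thm}

The constant $C$ does not depend on $T$, $p$ or $\bS$, and the procedure does not depend on $\bth$ or $h$. The test need not be valid over any class of vectors: at whichever $\bth$ it happens to be powerful, the estimator is accurate.

For bounded signal-to-noise ratio, bounded $h$ and fixed accuracy, $m$ can be a constant. The number of additional samples then does not grow with $n$ or $p$. In asymptotic statements we take $m=\lfloor n^{1/40}\rfloor$. This uses at most $\sqrt n$ additional samples and, for large $n$, covers all null vectors with
\begin{equation}\label{eq:snr}
\|\bth\|_{\bS}\le\sigma\exp(n^{1/50})\,.
\end{equation}

\subsection{Proof outline}

Under a local alternative, $(\bA,\by)$ essentially keeps its null law, while $\bz$ acquires the mean $h\bw/\sqrt n$. A test can therefore gain power only by reacting to directions of $\bz$ that are correlated with the unobserved noise $\bw$. The subroutine \Probe\ samples the directions to which $T$ reacts. It suffices to make them nearly orthogonal to $\bw-\hw$, the part of the noise that the residuals do not explain (Lemma \ref{lem:grad}).

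We achieve this one block at a time. Suppose that the sampled direction is correlated with the unexplained noise. Gaussian integration by parts shows that it must then respond to a shift of the covariates along the unexplained part of $\bbeta$ (Lemma \ref{lem:stage}). Step 2 finds a subspace of dimension at most $m^{13}$ outside of which there is almost no response. Step 3 learns the component of $\bbeta$ in this subspace from a few samples, which removes the correlation.

The perturbation in step 2 must be small enough that $T$ cannot tell perturbed data from real data. Its size is thus inversely proportional to the current error. This is why the steps are repeated until the error stops falling quickly.

\section{Polynomial-time tests}\label{sec:poly}

In this section $n\to\infty$, and $p,\bS,\sigma,i$ may depend on $n$.

\subsection{Equivalence of testing and estimation}

\begin{thm}\label{thm:equiv}
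Let $\Theta_n$ be any set of null vectors satisfying \eqref{eq:snr}. Let $\tau_n:\Theta_n\to[\sigma,C_0\sigma]$ be any function, with $C_0$ fixed. Consider polynomial-time algorithms that use $n+o(n)$ samples. The following are equivalent, all limits being uniform over $\bth\in\Theta_n$.
\begin{itemize}
\item[$(a)$] Some algorithm returns a p-value $P$ such that, for every fixed $\alpha\in(0,1)$ and $h\neq0$,
\[
\P_{\bth}(P\le\alpha)\le\alpha+o(1)\,,\qquad \P_{\bth,h}(P\le\alpha)\ge G\Big(\alpha,\frac{|h|\,\sigma}{\tau_n(\bth)}\Big)-o(1)\,.
\]
\item[$(b)$] Some algorithm returns an estimate $\hth$ such that, for every fixed $\nu>0$,
\[
\P_{\bth}\big(\tau(\hth)>\tau_n(\bth)+\nu\sigma\big)\to0\,.
\]
\item[$(c)$] Statement $(a)$ holds for a debiased p-value.
\end{itemize}
\end{thm}

The function $\tau_n$ is arbitrary, so the theorem covers adaptive guarantees as well as worst-case ones. Recall also that a debiased p-value is exactly uniform under every null vector. Thus, in $(a)$, nothing is gained by asking for validity only on $\Theta_n$, or only in the limit.

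\subsection{Sparse vectors}

We now turn to the minimax criterion of \cite{JM14}. A test has \emph{level $\alpha$ at sparsity $s_0$} if it rejects with probability at most $\alpha$ under all null vectors with $\|\bth\|_0\le s_0$. Its \emph{worst-case power at $\mu$} is its smallest rejection probability over the vectors with $\|\bth\|_0\le s_0$ and $|\theta_i|\ge\mu$.

\begin{coro}\label{coro:sparse}
Fix $h,\gamma,\nu,C_0>0$. Assume either that $\bS=\id$, and set $k=1$; or that $p\le C_0n$ and the eigenvalues of $\bS$ lie in $[1/C_0,C_0]$, and set $k=n^{6/7}$. Let $T$ have level $\alpha$ at sparsity $s_0$, and worst-case power at least $\alpha+\gamma$ at $\mu=h\sigma\sqrt{\Omega_{ii}/n}$. Then the output of \Extract\ satisfies
\[
\P_{\bth}\big(\|\hth-\bth\|_{\bS}\le h\sigma/\nu\big)\ge\gamma-\nu-o(1)\,,
\]
uniformly over the null vectors that obey \eqref{eq:snr} and $\|\bth\|_0\le s_0-k$.
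\end{coro}

The error bound does not depend on the size of $\bth$. A test with nontrivial power at scale $\sigma/\sqrt n$ therefore contains a noise-stable compressed sensing decoder, which succeeds with constant probability from $n+\sqrt n$ measurements. The restriction to null vectors is harmless, since an irrelevant covariate can be appended to any regression.

Finally, the reduction transfers hardness from estimation to testing with the exact constant. Let $\bS=\id$, $\sigma=1$ and $n/p\to\delta\in(0,\infty)$. Let $\mathcal F_\eps$ be the set of compactly supported laws on $\R$ that give mass more than $1-\eps$ to zero. For $V\sim\varpi\in\mathcal F_\eps$ and an independent $W\sim\normal(0,1)$, define
\[
{\sf mmse}_\varpi(t)=\E\big(V-\E[V\,|\,V+\sqrt t\,W]\big)^2\,,\qquad \tau_\varpi^2=\sup\big\{t>0:\;t<1+{\sf mmse}_\varpi(t)/\delta\big\}\,.
\]
Away from critical values of $\delta$, $\tau_\varpi^2$ is the prediction error of Bayesian approximate message passing. This algorithm is conjectured to be optimal among efficient ones \cite{BKMMZ}, and is known to be optimal among first order methods with a bounded number of iterations \cite{CMWu}. We use the conjecture in the following form.

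\begin{conj}\label{conj:amp}
Let $\varpi\in\mathcal F_\eps$, and let the entries of $\sqrt n\,\bth$ be i.i.d.\ with law $\varpi$. For every polynomial-time estimator based on $n+o(n)$ samples and every $\nu>0$, we have $\P(\tau(\hth)\le\tau_\varpi-\nu)\to0$.
\end{conj}

\begin{coro}\label{coro:amp}
Let $\bS=\id$, $\sigma=1$, $n/p\to\delta$ and $s_0/p\to\eps\in(0,1)$. Assume Conjecture \ref{conj:amp}, and put $M_*(\eps)=\sup_{\varpi\in\mathcal F_\eps}{\sf mmse}_\varpi(1)$. Then, for fixed $\alpha$ and $h>0$, every polynomial-time test of level $\alpha$ at sparsity $s_0$ has worst-case power at $\mu=h/\sqrt n$ at most
\[
G\Big(\alpha,\;h\sqrt{(1-M_*(\eps)/\delta)_+}\Big)+o(1)\,.
\]
\end{coro}

The lower bound of \cite[Theorem 3.3]{JM14} on the power of the debiased Lasso, along sequences of vectors with converging empirical distribution, is the same expression with $M(\eps)$ in place of $M_*(\eps)$. Both quantities equal $(2+o(1))\,\eps\log(1/\eps)$ as $\eps\to0$ \cite{DJ}. If $\eps\to0$ with $\delta=2c\,\eps\log(1/\eps)$, the two bounds thus have the common limit $G(\alpha,h\sqrt{(1-1/c)_+})$. In this limit, and under the conjecture, the sample size at which polynomial-time testing becomes possible is $2s_0\log(p/s_0)$.

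\section{Generalized linear models}\label{sec:glm}

Suppose now that, given $\bx_j$, the response has a positive density $f(y|\eta)$ with $\eta=\<\bth,\bx_j\>$. Fix $R>0$ and consider null vectors with $\|\bth\|_{\bS}=R$, so that $\eta\sim\normal(0,R^2)$. Local alternatives are given by \eqref{eq:alt} with $\sigma=1$. We make two assumptions.
\begin{itemize}
\item[(G1)] $\log f(y|\eta)$ is twice continuously differentiable in $\eta$, with $-L\le\partial^2_\eta\log f\le0$.
\item[(G2)] $\E\{\psi(y)\eta\}>0$ for a known bounded function $\psi$.
\end{itemize}
Logistic and probit regression satisfy both, with $\psi(y)=y$.

Let $s=\partial_\eta\log f(y|\eta)$ be the score. For $\rho\in[0,1]$, let $\omega=\rho\eta/R+\sqrt{1-\rho^2}\,W$, with $W$ an independent standard normal variable, and set
\[
s_\rho(y,\omega)\equiv\E[s\,|\,y,\omega]\,,\qquad I(\rho)\equiv\E\,s_\rho(y,\omega)^2\,.
\]
The quality of an estimate is now its correlation $\rho(\hth)=\<\hth,\bS\bth\>/(R\|\hth\|_{\bS})$, with $\rho(0)=0$.

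\begin{thm}\label{thm:glm}
Fix $f$, $R$ and $h$, and assume {\rm(G1)} and {\rm(G2)}.
\begin{itemize}
\item[$(a)$] There is an algorithm that uses at most $n+\sqrt n$ samples and polynomially many operations and calls to $T$ and $\psi$, and returns $\hth$ with
\[
\overline\pi_T(\bth,h)\le\E_{\bth}\,G\Big(\hal,\,|h|\sqrt{I(|\rho(\hth)|)}\Big)+o(1)\,.
\]
The error term is uniform over $T$, $p$, $\bS$ and null vectors with $\|\bth\|_{\bS}=R$.
\item[$(b)$] Conversely, let $p\ge3$. Suppose an estimator with $\widehat\theta_i=0$, based on $n$ samples, satisfies $\rho(\hth)\to\rho$ in $\P_{\bth}$-probability, where $\rho\in[0,1]$ and $I(\rho)>0$. Then $n+o(n)$ samples and $O(n)$ calls to the estimator and to $s_\rho$ give a test of exact level $\alpha$ whose power at $\bth^h$ tends to $G(\alpha,|h|\sqrt{I(\rho)})$.
\end{itemize}
\end{thm}

\section{Discussion}

\subsection{Comparison with local asymptotic normality}

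In classical theory, local asymptotic normality makes the score asymptotically sufficient, so that every test is matched by a function of it \cite{vdV}. In the presence of nuisance parameters, using the score requires a consistent estimate of them. It was stressed in \cite{JM14} that no such estimate is available in their regime.

Theorem \ref{thm:suff} shows that sufficiency survives without consistency, relative to any given test. The role of the score is played by $Z$, and that of the Fisher information by $q^2$. The information is no longer a property of the model alone. It depends on the estimator, and hence on the computation that the statistician can afford.

\subsection{Role of the assumptions}

Knowledge of $\bS$ is used twice: to resample the tested column, and to perturb the other columns without changing their law. We do not know whether a similar reduction exists without it. The factor $e^{3h^2}$ confines our bounds to $|h|\le c\sqrt{\log n}$ for a small constant $c$, so they say nothing about much larger coefficients.

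\section{Proofs}\label{sec:proofs}

We work in the coordinates \eqref{eq:canon}. Expectations without a subscript are taken under the null law, for which $\bw=\by-\bA\bbeta$.

\subsection{Proof of Proposition \ref{pro:debias}}

Define $\Q_h$ as follows. All the pairs $(\ba_j,y_j)$, including the reserve, follow the null law. Given these, the $z_j$ are independent with law $\normal(hw_j/\sqrt n,1)$.

\begin{lemma}\label{lem:tv}
The total variation distance between $\P_{\bth,h}$ and $\Q_h$ is at most $h^2/\sqrt n$.
\end{lemma}
\begin{proof}
Put $t=h/\sqrt n$. Under both laws, $(y_j-\<\bbeta,\ba_j\>,z_j)$ is a centered Gaussian pair independent of $\ba_j$. Its covariance is, respectively,
\[
\begin{pmatrix}1+t^2&t\\ t&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&t\\ t&1+t^2\end{pmatrix}.
\]
Both determinants equal one, and the Kullback--Leibler divergence is $t^4/2$ per sample. There are at most $2n$ samples, so Pinsker's inequality gives the claim.
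\end{proof}

\begin{lemma}\label{lem:res}
For any cross-fitted family, $\|\hw_B\|^2\le m$. Writing $\tau_B=\tau(\bb_B)$, we also have
\begin{align}
&\E\big\{\|\hw_B-\br_B/\tau_B^2\|^2\,\big|\,\bb_B\big\}\le2\,,\label{eq:res1}\\
&\E\|\bPi\bw-\hw\|^2\le3n/m\,,\label{eq:res2}\\
&\E\big|\,\|\hw\|/\sqrt n-q\,\big|\le C/\sqrt m\,.\label{eq:res3}
\end{align}
\end{lemma}
\begin{proof}
The first claim follows from the definition of $\hw_B$. Given $\bb_B$, we have $\br_B\sim\normal(0,\tau_B^2\id_m)$. Let $\chi=\|\br_B\|^2/\tau_B^2$ and $\chi'=\max(\chi,m/\tau_B^2)$. Since $\tau_B\ge1$, we have $|\chi'-m|\le|\chi-m|$. Therefore
\[
\|\hw_B-\br_B/\tau_B^2\|^2=\frac{\chi\,(m-\chi')^2}{\chi'^2\,\tau_B^2}\le\frac{(m-\chi)^2}{m}\,,
\]
and the right-hand side has mean $2$.

Next, $\hw_B$ is parallel to $\br_B$. By Cauchy--Schwarz,
\[
\|\bPi\bw-\hw\|^2=\frac{\<\hw,\bw-\hw\>^2}{\|\hw\|^2}\le\sum_B\frac{\<\br_B,\bw_B-\hw_B\>^2}{\|\br_B\|^2}\,.
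\]
Given $\bb_B$, the vector $\bw_B-\br_B/\tau_B^2$ is centered Gaussian, independent of $\br_B$, with covariance at most $\id$. By \eqref{eq:res1}, each summand has mean at most $1+2$. This proves \eqref{eq:res2}.

Finally, \eqref{eq:res1} and $\E(\sqrt\chi-\sqrt m)^2\le2$ give $\E(\|\hw_B\|-\sqrt m/\tau_B)^2\le8$. By the triangle inequality across blocks, $\E(\|\hw\|-q\sqrt{m\lfloor n/m\rfloor})^2\le8n/m$. As $m^2\le n$, this yields \eqref{eq:res3}.
\end{proof}

Under the null, $\bz$ is independent of $\hw$, and $\hw\ne0$ almost surely. Hence $Z\sim\normal(0,1)$. Under $\Q_h$, given everything except $\bz$, the statistic $Z$ is normal with unit variance and mean $\pm h\|\bPi\bw\|/\sqrt n$. Thus $\Q_h(P\le\alpha)=\E\,G(\alpha,|h|\,\|\bPi\bw\|/\sqrt n)$. The proposition follows from the two lemmas and the Lipschitz property of $G$.

\subsection{The directions used by a test}

For fixed $(\bA,\by)$ and $\bu\in\R^n$, let
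\[
\overline T(\bu)\equiv\P\big(T(\bA,\by,\bg+\bu)=1\,\big|\,\bA,\by\big)\,,\qquad\bg\sim\normal(0,\id_n)\,.
\]
This function is smooth and $1$-Lipschitz, and $\overline T(0)=\hal$. Let $\overline\bPsi_B$ be the mean of the output $\bPsi_B$ of $\Probe(\bA,\by)$ over its internal randomness. With $B_0$ denoting the remainder, define
\[
S(\bx)\equiv\|\bx_{B_0}\|^2+\sum_B\<\bx_B,\overline\bPsi_B\bx_B\>\,.
\]

\begin{lemma}\label{lem:grad}
For all $(\bA,\by)$ and all $\bu,\bu'\in\R^n$,
\[
|\overline T(\bu)-\overline T(\bu')|\le2\exp\big\{\max(\|\bu\|^2,\|\bu'\|^2)\big\}\,S(\bu-\bu')^{1/2}\,.
\]
\end{lemma}
\begin{proof}
In this proof $(\bA,\by)$ is fixed. Let $\bv(\bg_0)=\E[\hv\,|\,\bg_0]$. Bessel's inequality gives $\|\bv(\bg_0)\|\le1$. Given $\bg_0$, the vector $\hv$ is an average of $n$ independent vectors of mean square norm at most $n$. Hence $\E[\|\hv\|^2|\bg_0]\le2$.

For fixed $\bx$, Cauchy--Schwarz across blocks gives
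\[
|\<\hv,\bx\>|\le\|\hv\|\,\Big\{\|\bx_{B_0}\|^2+\sum_B\<\bx_B,\bPsi_B\bx_B\>\Big\}^{1/2}.
\]
Take the expectation given $\bg_0$, apply Cauchy--Schwarz again, square, and average over $\bg_0$. This gives $\E\<\bv(\bg_0),\bx\>^2\le2S(\bx)$.

Now write $\bg=(\bg_0+\bg_1)/\sqrt2$. Differentiating the density of $\bg_1$, and then shifting $\bg_0$, we get
\[
\nabla\overline T(\bu)=\sqrt2\,\E\,\bv(\bg_0+\sqrt2\bu)=\sqrt2\,\E\big\{\bv(\bg_0)\,e^{\sqrt2\<\bu,\bg_0\>-\|\bu\|^2}\big\}\,.
\]
The exponential factor has second moment $e^{2\|\bu\|^2}$. Hence $|\<\nabla\overline T(\bu),\bx\>|\le2e^{\|\bu\|^2}S(\bx)^{1/2}$. Integrating along the segment from $\bu'$ to $\bu$ completes the proof.
\end{proof}

\subsection{Analysis of the procedure on one block}

We start with the least squares step.

\begin{lemma}\label{lem:fit}
Fix $\bb$ and a subspace $U$ with $\dim U\le m^{13}$. Let $\bb_\circ=\bb+\bP_U(\bbeta-\bb)$ and $\tau_\circ=\tau(\bb_\circ)$. With probability at least $1-C/m^2$, the output $(\bb^+,\htau^+)$ of $\Fit(\bb,U)$ satisfies
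\begin{equation}\label{eq:fit}
\tau(\bb^+)^2-\tau_\circ^2=\|\bb^+-\bb_\circ\|^2\le\tau_\circ^2/m\,,\qquad \tau_\circ/2\le\htau^+\le2\tau_\circ\,.
\end{equation}
\end{lemma}
\begin{proof}
We have $\bbeta-\bb_\circ\perp U$ and $\bb^+-\bb_\circ\in U$, which gives the equality. The regression has $k=\dim U$ standard Gaussian covariates and independent $\normal(0,\tau_\circ^2)$ noise. Thus $\E\|\bb^+-\bb_\circ\|^2=\tau_\circ^2k/(m^{17}-k-1)$, and ${\rm RSS}/\tau_\circ^2$ is chi-squared with $m^{17}-k$ degrees of freedom. The claim follows from the inequalities of Markov and Chebyshev, since $\tau_\circ\ge1$.
\end{proof}

The next lemma is the core of the argument. In its statement and proof, $(\bA,\by)$ is a single group of $m$ samples from the null law, with noise $\bw$. We let $\bPsi(\bA,\by)$ be any randomized map whose values are positive semidefinite $m\times m$ matrices of trace at most one. Given $\bb$ and $\kappa\in(0,1)$, perturb the group to $(\bA',\by')$ with a Gaussian matrix $\bN$, as in step 2. Let $\bJ=\bJ(\bA,\by)$ be the $m^3\times d$ matrix with rows
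\[
\bJ_{(j,k,t)}=\E\big\{\Psi_{jk}(\bA',\by')\,\bN_t\,\big|\,\bA,\by\big\}\,.
\]

\begin{lemma}\label{lem:stage}
Fix $\bb$, $\kappa$ and a subspace $U$. Define $\bb_\circ,\tau_\circ$ as in Lemma \ref{lem:fit}, and let $\bD=\bbeta-\bb_\circ$. Assume
\begin{equation}\label{eq:stage}
\kappa\,\tau(\bb)\le\frac3m\,,\qquad \kappa\,\tau_\circ\ge\frac1{8m}\,,\qquad \E\|\bJ\bD\|^2\le\frac{\|\bD\|^2}{m^4}\,.
\end{equation}
Then the vector $\bxi=\bw-(\by-\bA\bb_\circ)/\tau_\circ^2$ satisfies $\E\<\bxi,\bPsi(\bA,\by)\bxi\>\le C$.
\end{lemma}
\begin{proof}
Let $\bD_0=\bbeta-\bb$ and $\br=\by-\bA\bb=\bA\bD_0+\bw$. Since $\bD$ is an orthogonal projection of $\bD_0$, we have $\<\bD,\bD_0\>=\|\bD\|^2$. We regard all quantities as functions of $(\bA,\br)$. In these variables the perturbation replaces $\bA$ by $\bA'=c\bA+\kappa\bN$, with $c=\sqrt{1-\kappa^2}$, and leaves $\br$ unchanged. We have
\begin{equation}\label{eq:xi}
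\bxi=\bxi(\bA,\br)=\frac{\|\bD\|^2(\br-\bA\bD_0)-\bA\bD}{\tau_\circ^2}\,.
\end{equation}
The entries of $\bxi$ are independent centered Gaussians of variance $\|\bD\|^2/\tau_\circ^2\le1$. In particular the claim is trivial for bounded $m$, and we may assume that $m$ is large. By linearity we may also replace $\bPsi$ by its mean over its internal randomness.

\emph{Step 1: the smoothed map.} Let $\bF(\bA,\br)=\E[\bPsi(\bA',\br)\,|\,\bA,\br]$. This is a smooth function of $\bA$ with bounded derivatives. Let $\partial_j$ denote the derivative with respect to row $j$ of $\bA$ in the direction $\bD$, with $\br$ held fixed. Differentiating the Gaussian kernel, and using \eqref{eq:xi}, we obtain
\[
\partial_jF_{jk}=\frac c\kappa\,(\bJ\bD)_{(j,k,j)}\,,\qquad \partial_j\xi_k=-\|\bD\|^2\,{\bf 1}_{j=k}\,.
\]
Up to a constant, the joint log-density of $(\bA,\br)$ is $-\|\bA\|_F^2/2-\|\br-\bA\bD_0\|^2/2$. Applying $\partial_j$ to it gives $-\<\ba_j,\bD\>+w_j\<\bD_0,\bD\>=\tau_\circ^2\xi_j$. Integration by parts therefore yields
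\[
\tau_\circ^2\,\E\<\bxi,\bF\bxi\>=-\E\sum_{j,k}\partial_j(F_{jk}\xi_k)=\|\bD\|^2\,\E\,{\rm tr}\bF-\frac c\kappa\,\E\sum_{j,k}\xi_k\,(\bJ\bD)_{(j,k,j)}\,.
\]
The last sum is at most $\sqrt m\,\|\bxi\|\,\|\bJ\bD\|$ in absolute value. By \eqref{eq:stage} and $\E\|\bxi\|^2\le m$, this bound has mean at most $\|\bD\|/m$. Since $\|\bD\|\le\tau_\circ$, we conclude that
\[
\E\<\bxi,\bF\bxi\>\le1+\frac1{m\kappa\tau_\circ}\le9\,.
\]

\emph{Step 2: perturbing $\bxi$.} Let $\bxi'=\bxi(\bA',\br)$. By \eqref{eq:xi}, $\bxi'-\bxi=(\bA-\bA')\bm\lambda$, where $\bm\lambda$ is a convex combination of $\bD_0$ and $\bD$. Hence $\E\|\bxi'-\bxi\|^2\le2m\kappa^2\|\bD_0\|^2\le18/m$. Define $\varphi(\bA,\br)=\<\bxi(\bA,\br),\bPsi(\bA,\br)\,\bxi(\bA,\br)\>$. As $0\preceq\bPsi\preceq\id$,
\[
\E\,\varphi(\bA',\br)\le2\,\E\<\bxi,\bF\bxi\>+2\,\E\|\bxi'-\bxi\|^2\le C\,.
\]

\emph{Step 3: removing the perturbation.} The matrices $\bA'$ and $\bA$ have the same law. Given $\bA$, we have $\br\sim\normal(\bA\bD_0,\id)$. Given $\bA'$, we have $\br\sim\normal(c\bA'\bD_0,(1+a)\id)$, with $a=\kappa^2\|\bD_0\|^2\le9/m^2$. Put $a'=(1-c)^2\|\bD_0\|^2\le\kappa^2a\le81/m^4$. A Gaussian integral shows that the chi-squared divergence of the law of $(\bA',\br)$ from that of $(\bA,\br)$ is
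\[
(1-a^2)^{-m/2}\Big(1-\frac{2a'}{1-a}\Big)^{-m/2}-1\le\frac{C}{m^3}\,.
\]
Moreover $\E\,\varphi(\bA,\br)^2\le\E\|\bxi\|^4\le3m^2$. By Cauchy--Schwarz, $|\E\,\varphi(\bA',\br)-\E\,\varphi(\bA,\br)|\le C/\sqrt m$. Together with Step 2, this proves the lemma.
\end{proof}

We return to the full data set.

\begin{lemma}\label{lem:block}
If $\|\bbeta\|\le2^m$, the family returned by \Extract\ satisfies $\E\,S(\bw-\hw)\le Cn/m$.
\end{lemma}
\begin{proof}
The remainder contributes at most $m\le n/m$. It is thus enough to show, for each block $B$, that
\begin{equation}\label{eq:goal}
\E\<\bw_B-\hw_B,\overline\bPsi_B(\bw_B-\hw_B)\>\le C\,.
\end{equation}
Condition on the $n-m$ main samples outside $B$. The output $\bPsi_B$ of \Probe\ is then a randomized function of the contents of block $B$, of the kind considered in Lemma \ref{lem:stage}. The run of steps 1--4 for $B$ is independent of the true contents $(\bA_B,\by_B)$.

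\emph{The subspace.} Consider one execution of step 2, conditionally on the past of the run. The $m^{10}$ matrices $\hJ$ are i.i.d., and the mean of each, given its group, is $\bJ$ evaluated at that group. Bessel's inequality gives $\|\bJ\|_F\le1$. Given the group, $\hJ$ is an average of $md$ independent terms, each of Frobenius norm at most $\|\bN^\ell\|_F$. We have $\E\|\bN^\ell\|_F^4\le3(md)^2$. For $M$ i.i.d.\ centered vectors, $\E\|\sum_\ell\bm\zeta_\ell\|^4\le3M^2\,\E\|\bm\zeta_1\|^4$. It follows that $\E\|\hJ\|_F^4\le C$.

Let $\bG=\E\,\hJ^\sT\hJ$, and let $\widehat\bG$ be the corresponding average over the $m^{10}$ groups. Then $\E\|\widehat\bG-\bG\|_F^2\le C/m^{10}$. Hence, with probability at least $1-C/m^2$,
\begin{equation}\label{eq:gram}
\|\widehat\bG-\bG\|_F\le m^{-4}\,.
\end{equation}
Any vector $\bD\perp U$ satisfies $\widehat\bG\bD=0$. On the event \eqref{eq:gram}, Jensen's inequality therefore gives, for all such $\bD$ at once,
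\begin{equation}\label{eq:perp}
\E\|\bJ\bD\|^2\le\<\bD,\bG\bD\>=\<\bD,(\bG-\widehat\bG)\bD\>\le m^{-4}\|\bD\|^2\,.
\end{equation}
Here the expectation is over a new group, with $\bD$ fixed.

\emph{The stopping rule.} Let $\mathcal E$ be the event that \eqref{eq:fit} holds at every call to \Fit, and \eqref{eq:gram} at every execution of step 2. A union bound gives $\P(\mathcal E^c)\le C/m$.

On $\mathcal E$, the initial value of $\htau$ is at most $2\sqrt{1+4^m}<4^m$. All its values are at least one, so it cannot fall by a factor of four $m$ times. The run therefore ends with $\htau^+\ge\htau/4$. In this last round, $(\bb,\htau)$ is the output of the previous call to \Fit, so \eqref{eq:fit} gives $\tau(\bb)\le3\htau$. Also $\tau_\circ\ge\htau^+/2\ge\htau/8$. Since $\kappa=1/(m\htau)$, these bounds and \eqref{eq:perp} are the three conditions \eqref{eq:stage}.

\emph{Conclusion.} Condition on a run in $\mathcal E$, and let $\br_\circ=\by_B-\bA_B\bb_\circ$. Lemma \ref{lem:stage} gives \eqref{eq:goal} with $\br_\circ/\tau_\circ^2$ in place of $\hw_B$. To compare the two vectors, write
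\[
\hw_B-\frac{\br_\circ}{\tau_\circ^2}=\Big(\hw_B-\frac{\br_B}{\tau_B^2}\Big)+\frac{\bA_B(\bb_\circ-\bb_B)}{\tau_B^2}+\Big(\frac1{\tau_B^2}-\frac1{\tau_\circ^2}\Big)\br_\circ\,.
\]
By \eqref{eq:res1} and \eqref{eq:fit}, the three terms have mean square norm at most $2$, $1$ and $1/m$. Since $0\preceq\overline\bPsi_B\preceq\id$, the event $\mathcal E$ contributes at most $C$ to \eqref{eq:goal}. For a run outside $\mathcal E$, the conditional mean of $\|\bw_B-\hw_B\|^2$ is at most $4m$. Hence $\mathcal E^c$ contributes at most $4m\,\P(\mathcal E^c)\le C$.
\end{proof}

The estimates for different blocks share the same reserve and are dependent. This causes no difficulty, because we only add expectations over blocks.

\subsection{Proof of Theorem \ref{thm:suff}}

The last argument of $T$ in \eqref{eq:sharp} equals $\bPi\bz+(\id-\bPi)\bg$. Under the null it is standard Gaussian and independent of $(\bA,\by)$. This proves the first claim.

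Let $\bu=h\bw/\sqrt n$ and $\hu=h\hw/\sqrt n$. Under $\Q_h$, the tests $T$ and $T^\sharp$ reject with probability $\E\,\overline T(\bu)$ and $\E\,\overline T(\bPi\bu)$ respectively. We always have $\|\hu\|^2\le h^2$. By Chebyshev's inequality, $\|\bu\|^2\le2h^2$ with probability at least $1-2/n$. Lemmas \ref{lem:grad} and \ref{lem:block} then give
\begin{equation}\label{eq:swap}
\E\big|\overline T(\bu)-\overline T(\hu)\big|\le\frac2n+2|h|e^{2h^2}\Big\{\frac{\E\,S(\bw-\hw)}{n}\Big\}^{1/2}\le\frac{Ce^{3h^2}}{\sqrt m}\,.
\end{equation}
By \eqref{eq:res2} and the Lipschitz property of $\overline T$, we also have $\E|\overline T(\bPi\bu)-\overline T(\hu)|\le|h|\sqrt{3/m}$. Lemma \ref{lem:tv} transfers these bounds from $\Q_h$ to $\P_{\bth,h}$.

\subsection{Proof of Theorem \ref{thm:extract}}

Consider testing $\normal(0,\id)$ against the equal mixture of $\normal(\hu,\id)$ and $\normal(-\hu,\id)$, for a fixed vector $\hu$. The likelihood ratio is increasing in $|\<\hu,\bz\>|$. The Neyman--Pearson lemma thus gives
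\[
\tfrac12\big\{\overline T(\hu)+\overline T(-\hu)\big\}\le G(\hal,\|\hu\|)\,.
\]
Combining this with Lemma \ref{lem:tv}, with \eqref{eq:swap} for $\pm h$, and with \eqref{eq:res3}, we get
\[
\overline\pi_T(\bth,h)\le\E\,G(\hal,|h|q)+Ce^{3h^2}/\sqrt m\,.
\]
It remains to show that $\E(q-1/\tau(\hb))_+\le C/\sqrt m$.

Condition on the family $(\bb_B)$, and let $Y$ be the average of $\tau(\bb_B)^{-2}$ over the $m$ blocks drawn in step 5. Then $Y$ has mean $q^2$ and variance at most $q^2/m$. Hence $\E|q-\sqrt Y|\le\E|q^2-Y|/q\le1/\sqrt m$. The vector $\bb_\circ=\bP_U\bbeta$ is at least as close to $\bbeta$ as each of the drawn estimates, so $1/\tau_\circ\ge\sqrt Y$. Step 5 uses samples that steps 1--4 never reach. Lemma \ref{lem:fit} therefore gives $1/\tau(\hb)\ge1/\tau_\circ-1/m$ with probability at least $1-C/m^2$, which proves the claim.

\subsection{Proof of Theorem \ref{thm:equiv}}

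We normalize $\sigma=1$. Clearly $(c)$ implies $(a)$.

\emph{$(b)$ implies $(c)$.} Suppose the estimator uses $n_1=n+o(n)$ samples. Take $n_1+m$ samples, with $m=\lfloor\sqrt{n_1}\rfloor$ and no reserve. For each block, run the estimator on the other $n_1$ samples, after replacing their $z_j$ by new standard normal draws. Under the null this input has the correct law. Discard the estimated coefficient of $z$, which can only reduce the error, and call the result $\bb_B$.

This family is cross-fitted. By $(b)$, $\E(\tau_n(\bth)^{-2}-\tau(\bb_B)^{-2})_+\to0$ uniformly in $B$ and $\bth$. Hence $\E(1/\tau_n(\bth)-q)_+\to0$. Now apply Proposition \ref{pro:debias} with sample size $n_1+m$. This multiplies $h$ by a factor that tends to one.

\emph{$(a)$ implies $(b)$.} Suppose $P$ uses $n_1=n+o(n)$ samples, and let $m=\lfloor n_1^{1/40}\rfloor$. For $4\le k\le m$, apply \Extract\ to the test ${\bf 1}\{P\le1/k\}$, obtaining $\hb_k$. Let $\hb$ be the output of \Fit\ on the span of these vectors, with $m^{17}$ new samples. By Lemma \ref{lem:fit}, $\tau(\hb)\le(1+1/m)\min_k\tau(\hb_k)$ with probability tending to one.

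Fix $\nu>0$ and $k$, and put $\alpha=1/k$. Since $k$ is arbitrary, it is enough to show that the event $\mathcal A=\{\tau(\hb_k)>\tau_n(\bth)+\nu\}$ has probability less than $3\alpha$, for all large $n$ and all $\bth\in\Theta_n$.

Suppose this fails along a subsequence, on which we may assume $\tau_n(\bth)\to\tau$. Then $\E[\hal\,|\,\mathcal A]\le(\alpha+o(1))/(3\alpha)\le1/2$ for large $n$. Theorem \ref{thm:extract} and the concavity of $G$ bound the symmetrized type II error at $h>0$ from below by
\[
3\alpha\,\big\{1-G\big(1/2,\,h/(\tau+\nu)\big)\big\}-o(1)\,.
\]
Comparing with $(a)$ and letting $n\to\infty$, we obtain
\[
1-G(\alpha,h/\tau)\ge3\alpha\,\big\{1-G\big(1/2,\,h/(\tau+\nu)\big)\big\}\qquad\text{for all }h>0\,.
\]
For any fixed $a\in(0,1)$, we have $\log(1-G(a,u))\sim-u^2/2$ as $u\to\infty$. The last inequality therefore fails for large $h$, a contradiction.

\subsection{Proof of Corollary \ref{coro:sparse}}

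If $\bS=\id$, the vectors $\bth^{\pm h}$ are $s_0$-sparse, so $\overline\pi_T(\bth,h)\ge\alpha+\gamma$. In the second case the same holds up to $o(1)$, by Lemma \ref{lem:round} in Appendix \ref{app:round}. Next, $G(a,u)\le a+\nu+{\bf 1}\{u\ge\nu\}$ for all $a$ and $u$. Since $\E\hal\le\alpha$, Theorem \ref{thm:extract} gives
\[
\gamma\le\nu+\P_{\bth}\big(h\sigma/\tau(\hth)\ge\nu\big)+o(1)\,.
\]
The claim follows because $\|\hth-\bth\|_{\bS}\le\tau(\hth)$.

\subsection{Proof of Corollary \ref{coro:amp}}

Take $\varpi_0\in\mathcal F_\eps$, put $M_0={\sf mmse}_{\varpi_0}(1)$, and choose $t>0$ with $1/t>(1-M_0/\delta)_+$. Let $\varpi$ be the law of $\sqrt t\,V$ for $V\sim\varpi_0$. Then ${\sf mmse}_\varpi(t)=tM_0$ and $t<1+tM_0/\delta$. Hence $\tau_\varpi^2\ge t$.

Let $\theta_i=0$, and draw the other entries of $\sqrt n\,\bth$ independently from $\varpi$. Then $\|\bth\|$ is bounded, and $\|\bth\|_0\le s_0-1$ with probability tending to one. \Extract\ is a polynomial-time estimator for the regression on the $p-1$ remaining covariates. By Conjecture \ref{conj:amp}, $\tau(\hth)\ge\sqrt t-o_P(1)$.

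Now average Theorem \ref{thm:extract} over $\bth$. The mean of $\hal$ is at most $\alpha+o(1)$, and $G$ is concave in its first argument. The worst-case power is therefore at most $G(\alpha,h/\sqrt t)+o(1)$. Optimizing over $t$ and $\varpi_0$ completes the proof.

\appendix

\section{Sparse versions of the local alternatives}\label{app:round}

\begin{lemma}\label{lem:round}
Fix $h$ and $C_0$. Suppose $p\le C_0n$ and the eigenvalues of $\bS$ lie in $[1/C_0,C_0]$. Uniformly over null vectors $\bth$, the law of $n$ samples under $\bth^h$ is within total variation distance $o(1)$ of a mixture of laws under vectors $\bth'$ with $\theta'_i=\theta^h_i$ and $\|\bth'-\bth\|_0\le n^{6/7}$.
\end{lemma}
\begin{proof}
Write $\bth^h=\bth+\sigma\bv/\sqrt n$, where $\|\bv\|=O(1)$, and put $t=n^{-1/3}$. For each $j\ne i$ with $|v_j|<t$, round $v_j$ to $0$ or to $t\,{\rm sign}(v_j)$, independently and without bias. Keep the other entries. Call the result $\widetilde\bv$, and set $\bth'=\bth+\sigma\widetilde\bv/\sqrt n$. We have $\E\|\widetilde\bv\|_0\le1+\|\bv\|_1/t=O(n^{5/6})$. Conditioning on $\|\widetilde\bv\|_0\le n^{6/7}$ therefore changes the mixture by $o(1)$.

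Let $\widehat\bS$ be the sample covariance, whose operator norm is $O_P(1)$. Let $\widetilde\bv'$ be an independent copy of $\widetilde\bv$. Given the design, one plus the chi-squared divergence of the unconditioned mixture from the law under $\bth^h$ is
\[
\E\exp\big\<\widetilde\bv-\bv,\widehat\bS(\widetilde\bv'-\bv)\big\>\le\E\exp\big\{t^2\|\widehat\bS(\widetilde\bv'-\bv)\|^2/8\big\}\le\exp\big\{pt^4\|\widehat\bS\|_{\rm op}^2/8\big\}\,.
\]
The first inequality is Hoeffding's lemma. The claim follows since $pt^4\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:glm}}

Here constants may depend on $f,R,\psi,h$. We use the coordinates $(\ba_j,z_j)$ with $\sigma=1$, so that $\|\bbeta\|=R$. Let $\bs\in\R^n$ be the vector of scores at $\eta_j=\<\bbeta,\ba_j\>$. It takes over the role of $\bw$.

\paragraph{Preliminaries.} By (G1),
\[
e^{ts-Lt^2/2}\le f(y|\eta+t)/f(y|\eta)\le e^{ts}\,.
\]
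The left inequality gives $\E[e^{ts}|\eta]\le e^{Lt^2/2}$, so $s$ has bounded moments of all orders. The right one then justifies differentiation under the integral, whence $\E[s|\eta]=0$ and $\E\,\partial_\eta^2\log f=-\E s^2$.

The function $I$ is nondecreasing, because the variable $\omega$ for a smaller $\rho$ is a noisy version of the one for a larger $\rho$. It is also continuous. Indeed, $s_\rho(y,\omega)$ is almost surely continuous in $\rho$ by Bayes' formula and dominated convergence, and its fourth moment is at most $\E s^4$.

Define $\Q_h$ as before, with $\bz$ of mean $\bu=h\bs/\sqrt n$. By Taylor's formula and the law of large numbers, the log-likelihood ratios of $\P_{\bth,h}$ and of $\Q_h$ with respect to the null both equal $\<\bu,\bz\>-h^2\E s^2/2+o_P(1)$. Both ratios converge in law to a variable of mean one, so they are uniformly integrable. Hence $\P_{\bth,h}$ and $\Q_h$ are at total variation distance $o(1)$. This is uniform in $\bth$ and $p$, because the law of $(\eta_j,y_j,z_j)$ depends on them only through $R$.

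\paragraph{The algorithm.} Let $m=\lfloor n^{1/40}\rfloor$. For each block $B$, run step 2 of \Extract\ once, with $\bb=0$ and $\kappa=1/m$. The responses are then left unperturbed. Let $U_B$ be the span of the rows obtained. Let $U$ be the sum of the spaces $U_B$ over $m$ independent uniform blocks. Return the average $\hb$ of $\psi(y_j)\bP_U\ba_j$ over $m^{17}$ new samples.

\paragraph{One block.} Condition on the main samples outside $B$ and on the run for $B$. As before, \eqref{eq:perp} holds with probability at least $1-C/m^2$; assume that it does. Let $\bD=\bbeta-\bP_{U_B}\bbeta$ and $\overline f(y|x)=\E f(y|x+\|\bD\|W)$, with $W\sim\normal(0,1)$. For $j\in B$, put
\[
x_j=\<\bP_{U_B}\bbeta,\ba_j\>\,,\qquad \widehat s_j=\E[s_j\,|\,y_j,x_j]=\partial_x\log\overline f(y_j|x_j)\,,\qquad\bxi=\bs_B-\hs_B\,.
\]
We claim that $\E\<\bxi,\overline\bPsi_B\bxi\>\le C\sqrt m$. If $\bD=0$, then $\bxi=0$. Otherwise we follow the three steps of Lemma \ref{lem:stage}, with $\br=\by_B$ and $\bF$, $\bxi'$, $\varphi$ defined as there.

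Let $\be=\bD/\|\bD\|$, and let $\mathcal G$ be generated by $\by_B$ and $\bA_B(\id-\be\be^\sT)$. Given $\mathcal G$, the variables $\<\be,\ba_j\>$ are independent, with densities proportional to $e^{-t^2/2}f(y_j|x_j+\|\bD\|t)$. In particular the $\xi_j$ are conditionally independent and centered. A standard Gaussian density multiplied by a log-concave function satisfies the Poincar\'e inequality with constant one \cite{BL}. With $\overline\bF=\E[\bF|\mathcal G]$, this gives
\[
\E\|\bF-\overline\bF\|_F^2\le\kappa^{-2}\,\E\|\bJ\be\|^2\le m^{-2}\,.
\]
Since $\E\|\bxi\|^4\le Cm^2$, and $\overline\bF$ is positive semidefinite with trace at most one,
\[
\E\<\bxi,\bF\bxi\>\le C+\E\max_{j\in B}\E[\xi_j^2|\mathcal G]\le C+\Big(\sum_{j\in B}\E\xi_j^4\Big)^{1/2}\le C\sqrt m\,.
\]

Next, $\partial_x^2\log\overline f$ is the posterior mean of $\partial_\eta^2\log f$ plus a variance, so it is at least $-L$. It is at most zero because marginals of log-concave functions are log-concave \cite{BL}. Thus $\xi_j$ is $L$-Lipschitz in each of $\eta_j$ and $x_j$. It follows that $\E\|\bxi'-\bxi\|^4\le C(m\kappa^2)^2\le C$, and so $\E\,\varphi(\bA',\by_B)\le C\sqrt m$.

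Finally, the Kullback--Leibler divergence between $f(\cdot|\eta)$ and $f(\cdot|\eta')$ is at most $L(\eta-\eta')^2/2$. By convexity, the divergence between the laws of $(\bA',\by_B)$ and $(\bA_B,\by_B)$ is at most $Cm\kappa^2=C/m$. Their Hellinger distance is then at most $C/\sqrt m$. Under both laws $\E\varphi^2\le Cm^2$, so the two means of $\varphi$ differ by at most $C\sqrt m$. This proves the claim.

\paragraph{Proof of $(a)$.} Set $\hs=0$ on the remainder. A run that violates \eqref{eq:perp} contributes at most $Cm$ for its block. Summing over blocks gives $\E\,S(\bs-\hs)\le Cn/\sqrt m$. Both $\|\bs\|^2/n$ and $\|\hs\|^2/n$ have bounded mean. Lemma \ref{lem:grad} and the Neyman--Pearson lemma therefore yield
\[
\overline\pi_T(\bth,h)\le\E\,G\big(\hal,|h|\,\|\hs\|/\sqrt n\big)+o(1)\,.
\]
Let $\rho_B=\|\bP_{U_B}\bbeta\|/R$. Given $U_B$, the variable $\|\hs_B\|^2/m$ has mean $I(\rho_B)$ and variance at most $C/m$. Hence $\|\hs\|^2/n$ equals the average of $I(\rho_B)$ over all blocks, up to $o_P(1)$. The same holds for the average over the $m$ drawn blocks. As $I$ is nondecreasing, $\|\hs\|^2/n\le I(\|\bP_U\bbeta\|/R)+o_P(1)$.

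By (G2), $\E\{\psi(y_j)\ba_j\}=c_0\bbeta$ for a constant $c_0>0$. Since $\dim U\le m^{14}$, we have $\E\|\hb-c_0\bP_U\bbeta\|^2\le C/m^3$. Because $\hb\in U$, this implies $\rho(\hth)\ge\|\bP_U\bbeta\|/R-o_P(1)$. The monotonicity and uniform continuity of $I$ complete the proof.

\paragraph{Proof of $(b)$.} Use $n+m$ samples with $m=\lfloor\sqrt n\rfloor$, and cross-fit the estimator as in the proof of Theorem \ref{thm:equiv}. Normalize each $\bb_B$ to unit length, replacing it by a fixed unit vector if it vanishes. Put $\widehat s_j=s_\rho(y_j,\<\bb_B,\ba_j\>)$ for $j\in B$, and $\hs=0$ on the remainder. Let $Z=\<\bz,\hs\>/\|\hs\|$, or $Z=z_1$ if $\hs=0$. Under the null $Z\sim\normal(0,1)$, so the two-sided $z$-test has exact level $\alpha$.

If $\rho>0$, there are unit vectors within $o_P(1)$ of the $\bb_B$ whose correlation with $\bbeta$ is exactly $\rho$. The function $s_\rho$ is Lipschitz in $\omega$, so using these vectors changes $\hs$ by $o_P(\sqrt n)$. If $\rho=0$, then $s_\rho$ does not depend on $\omega$. In both cases, the law of large numbers within each block shows that $\<\bs,\hs\>/n$ and $\|\hs\|^2/n$ tend to $I(\rho)$ in probability. Under $\Q_h$, and hence under $\P_{\bth,h}$, the statistic $Z$ therefore converges in law to $\normal(h\sqrt{I(\rho)},1)$.

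\end{document}
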